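# THE FACETS OF THE 0-1 MASTER POLYTOPE: OUTPUT-POLYNOMIAL ENUMERATION AND THE LIMITS OF SUPERADDITIVITY

Claude

*Autonomous unpublished manuscript*

Wolsey asked in 1977 for a good way to calculate all facets of the 0-1 Master Polytope. We show that, for any number of rows and any right-hand side, this polytope has $2^{\Theta(\theta)}$ facets up to symmetry, where $\theta$ is the number of nonzero dynamic programming states. They can be listed in time polynomial in their number and space polynomial in $\theta$. For a single row with capacity $b$, there are $2^{\Theta(b\log b)}$ facets in all, and the largest integer coefficient needed is $2^{\Theta(b)}$. In the single-row case there is also no compact analogue of Gomory's characterization. A linear system in the coefficients and Wolsey's functions that admits all facets and only valid inequalities needs, up to a polynomial factor, as many inequalities as there are partitions of $b$.

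## 1. Introduction

Gomory [9] showed that the nontrivial facets of the master group polyhedron are the vertices of a small system of subadditivity conditions. Aráoz [1], [2] did the same for the knapsack problem in unbounded integer variables, where $O(b^2)$ superadditivity conditions suffice for capacity $b$.

For 0-1 variables, master polytopes were introduced by Hammer, Johnson and Peled [10], and Hammer and Peled [11] tabulated the facets for $b\le 7$. Wolsey [15] proved that every maximal inequality of the 0-1 Master Polytope carries a superadditive function. He also found that lifting the extreme superadditive functions does not produce every facet, and left open how to calculate them all. Complete descriptions were later found for special sets of weights [14].

General results do not settle the question. For one row, the standard bounds for 0-1 polytopes [16] give $2^{O(b\log^2 b)}$ for both the number of facets and the size of their coefficients. Arbitrary 0-1 polytopes can have almost factorially many facets [6], and the standard convex hull algorithms need not run in time polynomial in their input and output [3].

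Here we answer two forms of Wolsey's question. If a good method is one whose running time is polynomial in the length of the answer, there is one, with an exponent independent of the number of rows. This remains true when only one facet from each symmetry class is wanted. If a good method is a short linear system like those of Gomory and Aráoz, written in the coefficients and Wolsey's functions, there is none, even for one row.

In §2 we bound the number and position of the coefficients at which a maximal inequality exceeds its superadditive function. The tool is an exchange argument, in the spirit of the proximity arguments used in knapsack algorithms [5], [7]. In §3 we turn this into a volume estimate, which bounds the number of facets and the running time of reverse search [4]. Counting facets by volume is an idea of Bárány (see [16]); our contribution is to find faces and coordinates in which the volume is small. In §4 we prove matching lower bounds and obtain the main theorem, Theorem 4.3. In §5 we prove the negative results, and §6 lists some remaining questions.

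## 2. Maximal inequalities and their profiles

Let $b$ be an integer vector with $b_1\ge\dots\ge b_m\ge1$. Let $\Lambda$ be the set of nonzero integer vectors $\lambda$ with $0\le\lambda\le b$. Put $\theta=|\Lambda|=\prod_i(b_i+1)-1$, and let $k(\lambda)$ be the largest integer with $k(\lambda)\lambda\le b$. As in [15], the Master Polytope is the convex hull of the solutions of

$$\sum_{\lambda\in\Lambda}\sum_{j=1}^{k(\lambda)}\lambda x_\lambda^j\le b,\qquad x_\lambda^j\in\{0,1\}.\tag{MP}$$

We call $x_\lambda^j$ the $j$th *copy* of the *weight* $\lambda$. There are $N=\sum_\lambda k(\lambda)\le\theta^2$ variables, and $N\sim b\ln b$ when $m=1$. All implied constants below are absolute.

The polytope is full-dimensional and down-monotone. Hence every *nontrivial* facet, meaning one other than $x_\lambda^j\ge0$, can be written $\pi x\le1$ with $\pi\ge0$. Two facets belong to the same *class* if they differ by permuting copies of equal weight.

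**DEFINITION 2.1.** Let $\Pi$ be the polytope of all $\pi$ such that $\pi x\le1$ is valid for MP and

$$\pi_\lambda^1\ge\pi_\lambda^2\ge\dots\ge\pi_\lambda^{k(\lambda)}\ge0\qquad(\lambda\in\Lambda).\tag{1}$$

A member of $\Pi$ is *maximal* if no other member is coordinatewise at least as large. We write $\mathcal E(b)$ for the set of maximal vertices of $\Pi$, and $\mathcal F(b)$ for the set of members of $\Pi$ that define facets.

Nontrivial facets are maximal and extreme, so $\mathcal F(b)\subseteq\mathcal E(b)$. The set $\mathcal F(b)$ contains exactly one facet from each nontrivial class.

**NOTATION 2.2.** A *pattern* is a vector $n=(n_\lambda)$ of nonnegative integers with $\operatorname{wt}(n)=\sum_\lambda n_\lambda\lambda\le b$. The point $x(n)$ uses the first $n_\lambda$ copies of each $\lambda$. The pattern is *tight* for $\pi$ if $\pi x(n)=1$.

A vector satisfying (1) is valid if and only if $\pi x(n)\le1$ for all patterns. Since $\sum_\lambda n_\lambda\le\sum_i b_i\le\theta$, there are at most $4^\theta$ patterns.

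**DEFINITION 2.3.** The *profile* of $\pi\in\Pi$ is the function

$$d(\lambda)=|\{j:\pi_\lambda^j>\pi_\lambda^{k(\lambda)}\}|.$$

For maximal $\pi$, the map $\lambda\mapsto\pi_\lambda^{k(\lambda)}$ is the superadditive function of [15, Theorem 4.1]. The profile counts the coefficients that this function does not supply.

**EXAMPLE 1.** For $m=1$ and $b=5$, consider the inequality $x_1^1+x_2^1+x_2^2+2x_3^1+2x_4^1+3x_5^1\le3$ of [15]. It has $d(1)=1$, and $d(\lambda)=0$ otherwise.

**LEMMA 2.4.** *A member $\pi$ of $\Pi$ with profile $d$ is maximal if and only if, for each $\lambda$, some tight pattern has $n_\lambda>d(\lambda)$.*

**PROOF.** Suppose there is no such pattern for $\lambda$. Then all the coefficients $\pi_\lambda^j$ with $j>d(\lambda)$ can be raised by the same small amount without leaving $\Pi$.

Conversely, suppose such patterns exist. The copies after the $d(\lambda)$th have equal coefficients and can be interchanged. So every variable equals 1 at some tight point, and no coefficient can be raised. ∎

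We use the following theorem of Scherk [13]. *Let $X,Y$ be finite subsets of an abelian group, both containing 0. If $x+y=0$ with $x\in X$, $y\in Y$ holds only for $x=y=0$, then $|X+Y|\ge|X|+|Y|-1$.*

A weight is *axial* if only its first coordinate is nonzero. We identify the axial weights with the integers $1,\dots,b_1$.

**LEMMA 2.5.** *Let $d$ be the profile of a maximal $\pi$. Let $L\le b_1$ and $r$ be positive integers, and put $K=b_1/L$. At most $(2L+K)/r$ axial weights in $[L,2L)$ have $d(\lambda)\ge4r$.*

**PROOF.** Let $E$ be the set of these weights, and suppose it is nonempty. For $\mu\in E$ put $c_\mu=\pi_\mu^{2r}$. Choose $\lambda\in E$ minimizing $c_\lambda/\lambda$, and a tight pattern $n$ with $n_\lambda>d(\lambda)$. Let

$$A=\{\mu\in E:n_\mu\le r\}.$$

Then $\lambda\notin A$. Each member of $E\setminus A$ contributes more than $rL$ to the first coordinate of $\operatorname{wt}(n)$, so $|E\setminus A|\le K/r$.

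We claim that no nonempty sum of at most $r$ members of $A$, with repetitions allowed, is divisible by $\lambda$. Suppose that $\mu_1+\dots+\mu_h=s\lambda$ with $1\le h\le r$. Then $s<2r$. Remove from $x(n)$ its last $s$ copies of $\lambda$, and add the next unused copies of $\mu_1,\dots,\mu_h$. The total weight is unchanged.

The removed copies have index greater than $2r$, so their coefficients are at most $c_\lambda$. The last has index greater than $d(\lambda)$, so its coefficient is strictly smaller. The loss is therefore less than $sc_\lambda$. The added copies have index at most $2r$, so the gain is at least

$$\sum_i c_{\mu_i}\ge\sum_i\mu_i c_\lambda/\lambda=sc_\lambda.$$

This contradicts validity and proves the claim.

The members of $A$ are distinct and nonzero modulo $\lambda$. Working modulo $\lambda$, put $X_1=A\cup\{0\}$ and $X_{i+1}=X_i+X_1$. By the claim, Scherk's theorem applies to $X_i$ and $X_1$ for each $i<r$. Hence $r|A|+1\le|X_r|\le\lambda<2L$. Adding the bounds on $|A|$ and $|E\setminus A|$ gives the result. ∎

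Write $\bar t=\max\{t,1\}$, and define

$$\Psi(\lambda)=\sum_{t=0}^{d(\lambda)}\sqrt{k(\lambda)/\bar t}.$$

**THEOREM 2.6.** *The profile of every maximal inequality satisfies*

$$\sum_{\lambda:\,k(\lambda)\ge2}\Psi(\lambda)=O\big((2/3)^m\theta\big).$$

*In particular $\sum_\lambda d(\lambda)=O(\theta)$.*

**PROOF.** (i) *Axial weights.* Fix $L$, and put $K=b_1/L$ and $M=21\max\{L,K\}$. For $t\ge1$, at most $\min\{L,M/t\}$ weights in $[L,2L)$ have $d(\lambda)\ge t$. This is clear for $t\le3$. For $t\ge4$ it follows from Lemma 2.5 with $r=\lfloor t/4\rfloor\ge t/7$.

These weights have $k(\lambda)\le K$. Their total contribution is therefore at most

$$\sqrt K\Big(L+\int_0^\infty\min\{L,M/t\}\,t^{-1/2}\,dt\Big)=\sqrt K\big(L+4\sqrt{LM}\big)\le23\sqrt{b_1}\,\big(\sqrt L+\sqrt{b_1/L}\big).$$

Summing over the powers of two $L\le b_1$ gives $O(b_1)$. This suffices, because $b_1\le2^{1-m}(\theta+1)$.

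(ii) *Other weights.* Let $t\ge2$. The ratio $(\lfloor b_i/t\rfloor+1)/(b_i+1)$ is at most $2/(t+1)$ if $b_i\ge t$, and at most $1/2$ otherwise. If a nonaxial weight has $k(\lambda)\ge t$, then $b_1\ge b_2\ge t$. The number $\nu_t$ of such weights therefore satisfies

$$\nu_t\le(\theta+1)\Big(\frac2{t+1}\Big)^2\Big(\frac23\Big)^{m-2}.$$

When $k(\lambda)\ge2$ we have $\Psi(\lambda)\le3k(\lambda)\le6(k(\lambda)-1)$. So these weights contribute at most $6\sum_{t\ge2}\nu_t=O((2/3)^m\theta)$.

The last assertion holds because $\Psi(\lambda)>d(\lambda)$, and $d(\lambda)=0$ when $k(\lambda)=1$. ∎

## 3. Counting and listing the facets

Fix an integer function $d$ with $0\le d(\lambda)<k(\lambda)$. Let $\Pi_d$ be the face of $\Pi$ on which, for each $\lambda$, the coefficients with $j>d(\lambda)$ are equal. On this face we use the coordinates

$$y_{\lambda,0}=\pi_\lambda^{k(\lambda)},\qquad y_{\lambda,t}=\pi_\lambda^1+\dots+\pi_\lambda^t\quad(1\le t\le d(\lambda)).$$

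There are $D=\sum_\lambda(d(\lambda)+1)$ of them, and $\pi$ is an integral linear function of $y$. Put

$$w(\lambda)=\frac1m\sum_{i=1}^m\frac{\lambda_i}{b_i},\qquad\omega_{\lambda,t}=\bar t\,w(\lambda),\qquad V(d)=\prod_{\lambda}\prod_{t=0}^{d(\lambda)}\frac8{\omega_{\lambda,t}}.$$

Since $k(\lambda)\lambda\le b$ and $(k(\lambda)+1)\lambda\not\le b$, we have

$$1/(2m)\le k(\lambda)w(\lambda)\le1.\tag{2}$$

In particular every $\omega_{\lambda,t}$ is at most 1.

**LEMMA 3.1.** *There is an absolute integer constant $C$ such that $V(d)\le2^{C\theta}$ whenever $d$ is the profile of a maximal inequality.*

**PROOF.** It suffices to show that $\sum_{\lambda,t}(1+\ln(1/\omega_{\lambda,t}))=O(\theta)$.

Suppose first that $k(\lambda)\ge2$. By (2), and because $1+\ln z\le2\sqrt z$ for $z\ge1$, the term for $(\lambda,t)$ is at most $(2+\ln2m)\sqrt{k(\lambda)/\bar t}$. By Theorem 2.6 these terms sum to $O(\theta)$.

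If $k(\lambda)=1$, there is one term. It is at most $1+\ln2m$, and it is at most $1+\ln4$ unless $w(\lambda)<1/4$. For $\lambda$ uniform in $\Lambda\cup\{0\}$, the variable $w(\lambda)$ has mean $1/2$ and variance at most $1/(4m)$. By Chebyshev's inequality, at most $4(\theta+1)/m$ weights have $w(\lambda)<1/4$. So these terms also sum to $O(\theta)$. ∎

In the coordinates $y$, the polytope $\Pi_d$ is defined by two kinds of integral rows. There are $D$ *order rows* $vy\le0$ coming from (1). For each nonzero pattern $n$ there is a *pattern row* $vy\le1$ expressing $\pi x(n)\le1$.

Increase the right-hand side of the $i$th row by $\varepsilon^i$, where $\varepsilon>0$ is sufficiently small. This standard perturbation gives a simple polytope. Let $\mathcal B_d$ be the set of bases of its vertices, each regarded as a $D\times D$ matrix of rows.

Every vertex of $\Pi_d$ is the unperturbed basic solution of some $B\in\mathcal B_d$. To see this, take an objective maximized only at that vertex, and a basis optimal for the perturbed problem.

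**LEMMA 3.2.** $\sum_{B\in\mathcal B_d}|\det B|\le V(d)$.

**PROOF.** We first show that every row $v$ lies in the cross-polytope

$$\Big\{v:\sum_{\lambda,t}\omega_{\lambda,t}|v_{\lambda,t}|\le4\Big\}.\tag{3}$$

The absolute values of the entries of an order row sum to at most 4, so order rows lie in (3).

In a pattern row, the weight $\lambda$ contributes $y_{\lambda,n_\lambda}$ if $1\le n_\lambda\le d(\lambda)$. If $n_\lambda>d(\lambda)$, it contributes $(n_\lambda-d(\lambda))y_{\lambda,0}$, together with $y_{\lambda,d(\lambda)}$ when $d(\lambda)\ge1$. In each case it adds exactly $n_\lambda w(\lambda)$ to the sum in (3). The total is $w(\operatorname{wt}(n))\le1$.

For $B\in\mathcal B_d$, the origin and the rows of $B$ span a simplex of volume $|\det B|/D!$. These simplices lie in the normal cones of distinct vertices of the perturbed polytope, so their interiors are disjoint. They all lie in (3), whose volume is $V(d)/D!$. ∎

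**THEOREM 3.3.** *For all $m$ and $b$:*

(i) $|\mathcal F(b)|\le|\mathcal E(b)|\le2^{2C\theta}$;

(ii) *the coefficients of each member of $\mathcal E(b)$ have a common denominator at most $2^{C\theta}$;*

(iii) *$\mathcal E(b)$ and $\mathcal F(b)$ can be listed without repetition in time $2^{O(\theta)}$ and space polynomial in $\theta$.*

**PROOF.** Call $d$ *light* if $V(d)\le2^{C\theta}$. Since $V(d)\ge8^D$, a light $d$ has $\sum_\lambda(d(\lambda)+1)\le C\theta$. There are at most $2^{C\theta}$ functions with this last property.

A member of $\mathcal E(b)$ is a vertex of $\Pi_d$ for its own profile $d$, which is light by Lemma 3.1. Every $|\det B|$ is a positive integer. Lemma 3.2 now gives (i), and with Cramer's rule it gives (ii).

For (iii), run through the light $d$ and traverse $\mathcal B_d$ by the reverse search of Avis and Fukuda [4]. Given a simple polytope in dimension $D$, a vertex, and an objective maximized only there, this method visits every vertex once. It uses $O(D)$ pivots per vertex and stores only a bounded number of bases. We start from the basis of order rows, which is feasible because all pattern rows are slack at $y=0$. The objective is the sum of the order rows.

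The rows need not be stored. We order them lexicographically by the patterns or pairs $(\lambda,j)$ that name them, and generate them when needed. At a given basis, each perturbed slack is a polynomial in $\varepsilon$ with at most $D+2$ terms, and its exponents can be compared through these names. A pivot thus takes one pass through the rows, using time $4^\theta\theta^{O(1)}$ and polynomial space.

At each basis, compute the unperturbed solution $\pi$. Keep it if its profile is exactly $d$, it passes the test of Lemma 2.4, and no earlier basis for this $d$ gave the same point. The last condition is checked by rerunning the search, which at most squares the time. This lists $\mathcal E(b)$.

Finally, $\pi$ defines a facet if and only if its tight points span $R^N$. These points arise from the $x(n)$ with $n$ tight by permuting copies that have equal weights and equal coefficients. Their span is already generated by those $x(n)$ and their images under single such transpositions. One more pass through the patterns therefore decides membership in $\mathcal F(b)$. ∎

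The list $\mathcal E(b)$ serves every problem with right-hand side $b$. Consider

$$\sum_{j}a_jx_j\le b,\qquad x_j\in\{0,1\},\qquad a_j\in\Lambda,\tag{P}$$

with any finite number of variables. A vector $\pi\in\Pi$ *induces* the valid inequality for P that gives the $j$th copy of $\lambda$ the coefficient $\pi_\lambda^{\min\{j,k(\lambda)\}}$. The reduction in the next proof is essentially that of [10], [15].

**COROLLARY 3.4.** *Up to permuting copies, every nontrivial facet of P is induced by a member of $\mathcal E(b)$. Hence P has $2^{O(\theta)}$ classes of facets, and each facet can be written with integer coefficients at most $2^{C\theta}$, however many variables P has.*

**PROOF.** Normalize the facet and sort its coefficients within each weight. Truncating or padding with zeros gives some $\pi\in\Pi$ whose induced inequality dominates the facet. Choose a maximal $\pi'\ge\pi$ in $\Pi$ and write it as a convex combination of vertices. Each vertex used is maximal, since otherwise $\pi'$ would not be. The facet is thus dominated by a convex combination of inequalities induced from $\mathcal E(b)$. Being maximal and extreme, it is one of them. ∎

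## 4. Matching lower bounds

We prove that certain facets exist without computing all their coefficients.

**LEMMA 4.1.** *Let $\pi x\le\pi_0$ be valid for MP and tight on a nonempty set $X$ of feasible points. Let $\gamma$ be a linear form involving only the coefficients of variables that equal 1 somewhere in $X$. If $\gamma(\pi)>0$, then some nontrivial facet $\rho x\le1$ is tight on $X$ and has $\gamma(\rho)>0$.*

**PROOF.** The inequality is a nonnegative combination of facet inequalities that are tight on $X$. One of these has $\gamma>0$. A trivial facet that is tight on $X$ has $\gamma=0$. ∎

The next construction adds a linear function to one with values 1, 2, 3, a device familiar from group and knapsack facets (see [2]). We need it in a form that is uniform in $m$ and $b$.

**THEOREM 4.2.** $|\mathcal F(b)|\ge2^{\theta/72-2}$.

**PROOF.** Write $|\lambda|=\sum_i\lambda_i$. We may assume $\theta>144$, and then $|b|\ge5$. Choose unit vectors $u,v$, possibly equal, with $u+v\le b$. At least $(\theta+1)/4$ integer vectors $\mu$ satisfy $0\le\mu\le b-u-v$. Let the *block* of such a $\mu$ consist of $\mu$, $\mu+u$, $\mu+u+v$ and their three complements with respect to $b$.

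At most 6 blocks have fewer than six elements. At most 24 contain one of $0,u,v,u+v$ or their complements. Each block meets at most 18 blocks, itself included. Discarding the first two kinds and choosing greedily, we obtain a set $I$ of at least $\theta/72-2$ vectors with pairwise disjoint blocks.

For $J\subseteq I$ put

$$S=\{u,v,u+v\}\cup\{\mu,\ b-\mu-u-v:\mu\in I\}\cup\{\mu+u:\mu\in J\}\cup\{b-\mu-u:\mu\in I\setminus J\}.$$

Then $0,b\notin S$, and no two members of $S$, equal or not, sum to $b$. Let $c(\lambda)=1$ on $S$, let $c(b)=3$, and let $c(\lambda)=2$ otherwise. The inequality

$$\sum_{\lambda,j}(3|\lambda|-c(\lambda))x_\lambda^j\le3|b|-3\tag{4}$$

is valid. This is clear at points whose total weight is not $b$. At a point of total weight $b$, the values of $c$ sum to at least 3.

The following sets of weights give tight points, for every choice of copies:

- $\{\lambda,\ b-\lambda\}$ for $\lambda\in S$;
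- $\{\mu,\ u+v,\ b-\mu-u-v\}$ for $\mu\in I$;
- $\{\mu+u,\ v,\ b-\mu-u-v\}$ for $\mu\in J$;
- $\{\mu,\ u,\ b-\mu-u\}$ for $\mu\in I\setminus J$.

The form $\gamma(\rho)=\rho_{u+v}^1-\rho_u^1-\rho_v^1$ equals 1 on (4). By Lemma 4.1, some nontrivial facet $\rho$ through all these points has $\gamma(\rho)>0$.

The pairs show that, for $\lambda\in S\cup(b-S)$, all copies of $\lambda$ have the same coefficient $\rho_\lambda$. Comparing the tight points then gives

$$\rho_{\mu+u}-\rho_\mu-\rho_u=\begin{cases}\gamma(\rho),&\mu\in J,\\0,&\mu\in I\setminus J.\end{cases}$$

So the class of $\rho$ determines $J$, and there are at least $2^{|I|}$ classes. ∎

**THEOREM 4.3.** *There is an absolute constant $c$ with the following property. For all $m$ and $b$, the Master Polytope has $2^{\Theta(\theta)}$ classes of facets, and one facet from each nontrivial class can be listed in total time $O(|\mathcal F(b)|^c)$ and space polynomial in $\theta$. The list of all facets can likewise be produced in time polynomial in its length.*

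**PROOF.** Theorems 3.3 and 4.2 give the count, there being $\theta$ trivial classes. Theorem 4.2 also gives $2^\theta\le(4|\mathcal F(b)|)^{72}$, so the time in Theorem 3.3(iii) is polynomial in $|\mathcal F(b)|$. The distinct rearrangements of a facet can be generated in lexicographic order in polynomial time each. ∎

For one row we now show that Theorem 3.3(ii) and the last assertion of Theorem 2.6 have the right order.

**LEMMA 4.4.** *Let $m=1$ and $T=\lfloor(b-1)/106\rfloor\ge3$. There is a nontrivial facet $\rho$ with*

$$\rho_3^t-\rho_3^{t+1}=2^{t-1}(\rho_3^1-\rho_3^2)>0\qquad(1\le t<T).$$

*Such a facet can be found in time polynomial in $b$.*

**PROOF.** For $1\le t\le T$, let *layer* $t$ consist of the $t$th copies of the weights $3,5,8,11,12,14$. Each layer has weight 53, and $53T<b/2$. Give a variable of weight $a$ in layer $t$ the coefficient $a\sigma_t$, where $\sigma_t=2^{T+4}-2^t$.

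Let $\pi_0$ be the sum of these coefficients. Let $H(y)$ be the largest value of a set of layered variables of weight at most $y$. Give each weight $\mu>b/2$ the coefficient $\pi_0-H(b-\mu)$, and give all remaining variables the coefficient 0.

The resulting inequality $\pi x\le\pi_0$ is valid, because a feasible point uses at most one weight above $b/2$. A layered set of weight $y$ and value $H(y)$ becomes a tight point when $x_{b-y}^1$ is added.

Fix $0\le t<T$, and let $C_t$ be the value of the first $t$ layers. A layered set of weight $53t+z$ has value

$$C_t+\sigma_{t+1}z-2^t\ell.$$

Here the *loss* $\ell$ is the sum of $a|\sigma_j-\sigma_{t+1}|/2^t$ over the variables $x_a^j$ added to or dropped from the first $t$ layers. The loss per unit weight is 0 in layer $t+1$ and 1 in layer $t$. It is at least $3/2$ in earlier layers. It is 2 in layer $t+2$, and more in later layers.

Adding any subset of layer $t+1$ has loss 0, so it attains $H$ at its weight. We use the following pairs of subsets of equal weight:

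$$\{3,5\},\{8\};\qquad\{3,8\},\{11\};\qquad\{3,11\},\{14\};\qquad\{3,14\},\{5,12\}.\tag{5}$$

Next let $1\le t\le T-2$. We claim that $z=1$ forces $\ell\ge11$. Let $y$ be the dropped weight, so that $y+1$ is the added weight and $\ell\ge y$. If $y\le10$, then $y\in\{5,8,9,10\}$, since both $y$ and $y+1$ are sums of our six weights with repetitions allowed. For $y=5,8,9$ the added variables must repeat a weight, so $\ell\ge y+6$. For $y=10$ two copies of 5 are dropped, so $\ell\ge5+15/2$. This proves the claim.

Sets with $z\le0$ do no better, since $\sigma_{t+1}\ge11\cdot2^t$. So the following two changes, each with $z=1$ and $\ell=11$, both attain $H(53t+1)$:

$$\text{add }x_{12}^{t+1},\text{ drop }x_{11}^t;\qquad\text{add }x_3^{t+1}\text{ and }x_3^{t+2},\text{ drop }x_5^t.\tag{6}$$

Let $X$ be the set of tight points obtained from (5) and (6). By Lemma 4.1, some nontrivial facet $\rho$ is tight on $X$ and has $\rho_3^1>\rho_3^2$. By (5), every layer satisfies $\rho_{11}^t=2\rho_3^t+\rho_5^t$ and $\rho_{12}^t=4\rho_3^t$. Substituting these in the equation given by (6), we obtain

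$$\rho_3^{t+1}-\rho_3^{t+2}=2(\rho_3^t-\rho_3^{t+1}),$$

as required.

It remains to find $\rho$. The nontrivial facets are the vertices of $\{\rho:\rho x\le1\text{ on MP}\}$, and the dynamic programming recursion represents this polyhedron by a linear program of size polynomial in $b$. Impose tightness on the $O(b)$ points of $X$. Maximize $\rho_3^1-\rho_3^2$, and then each coordinate in turn. All these maxima are finite, because every coordinate is at most 1 and the tightness equations bound $\rho_3^2$ from below. The result is a suitable vertex. ∎

**THEOREM 4.5.** *Let $m=1$. As $b\to\infty$:*

(i) *the largest coefficient of a facet written in coprime integers is $2^{\Theta(b)}$;*

(ii) *the total number of facets is $2^{\Theta(b\log b)}$;*

(iii) *all facets can be listed without repetition, with delay and space polynomial in $b$.*

**PROOF.** (i) Written in integers, the facet of Lemma 4.4 has a coefficient at least $2^{T-2}$. The upper bound is Theorem 3.3(ii).

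(ii) That facet has $T$ distinct coefficients on copies of 3, so its class has at least $T!$ members. Conversely, a class with profile $d$ has at most $\prod_\lambda k(\lambda)^{d(\lambda)}$ members, which is $b^{O(b)}$ by Theorem 2.6. There are $2^{O(b)}$ classes.

(iii) We use the large class to cover the time spent finding the others. List the trivial facets and compute the facet of Lemma 4.4. Run the algorithm of Theorem 3.3, and output a new member of the large class after each of its steps. Whenever it finds a different class, pause it and list that class. For large $b$ the algorithm stops in fewer than $T!$ steps, and the rest of the large class is then listed. ∎

## 5. Linear characterizations

In this section $m=1$. Number the variables in order of increasing weight, with copies in their given order. As in [15], let $G_r(\lambda)$ be the maximum of $\pi x$ over points of weight at most $\lambda$ that use only the first $r$ variables. Wolsey's two functions are

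$$\alpha_N(\lambda)=\min_{0\le\mu\le b-\lambda}\{G_N(\lambda+\mu)-G_N(\mu)\},\qquad\beta_N(\lambda)=G_N(b)-G_N(b-\lambda).$$

**DEFINITION 5.1.** A *linear characterization* is a finite system of linear equations and inequalities. Its unknowns are the coefficients $\pi$, the values of $\alpha_N,\beta_N,G_N$, and possibly the values of some *intermediate stages* $G_r$ with $r<N$. We require that:

(a) every member of $\mathcal F(b)$, together with its own functions, is a solution;

(b) in every solution, $\pi x\le1$ is valid for MP.

The *size* of the system is its number of inequalities.

Such systems are close to the polaroids of Dash, Fukasawa and Günlük [8]. We ask only for the sorted facets, so a large size cannot be blamed on the symmetry among copies.

Our test facets are the weight inequalities of Weismantel [14]. Fix a positive integer $R$. Call a pattern $s$ *admissible* if $s_1\ge R$, $s_\lambda=0$ for $\lambda>R$, and $W=\operatorname{wt}(s)\le b-R$. Its weight inequality is

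$$\sum_\lambda\sum_{j\le s_\lambda}\lambda x_\lambda^j+\sum_\lambda\sum_{j>s_\lambda}(\lambda-b+W)^+x_\lambda^j\le W.\tag{7}$$

**LEMMA 5.2.** *If $s$ is admissible, then (7) divided by $W$ belongs to $\mathcal F(b)$. For (7) itself, $G_N(\lambda)=\min\{\lambda,W\}$.*

**PROOF.** The coefficients satisfy (1), and none exceeds its weight. A feasible point that uses a positive coefficient from the second sum has value at most $b-(b-W)=W$. Any other point also has value at most $W$.

Let $S$ be the support of $x(s)$. It contains at least $R$ unit weights and no weight above $R$, so its subsets have every weight from 0 to $W$. This gives the formula for $G_N$.

Suppose $\rho x=\rho_0$ at all tight points. The set $S$ is tight. It stays tight when a variable outside $S$ of weight at most $b-W$ is added, so $\rho$ vanishes on those variables.

For $1\le y\le W$, any copy of $b-W+y$ can replace any subset of $S$ of weight $y$. So all subsets of $S$ of weight $y$, and all copies of $b-W+y$, have the same $\rho$-value. The unit variables in $S$ therefore share a coefficient $\kappa$, and a variable of weight $\lambda$ in $S$ has coefficient $\kappa\lambda$. It follows that $(\rho,\rho_0)$ is $\kappa$ times (7). ∎

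Let $\ell\ge0$ be an inequality of a linear characterization. We write $\ell(s)$ for $W$ times its value at the solution given by the facet (7) divided by $W$. Thus $\ell(s)\ge0$. If no intermediate stage is used, Lemma 5.2 shows that

$$\ell(s)=\sum_\lambda\sum_{j\le s_\lambda}u_\lambda^j+v(\operatorname{wt}(s)).\tag{8}$$

Here $u_\lambda^j$ is $\lambda$ times the coefficient of $\pi_\lambda^j$ in $\ell$, and the function $v$ depends only on $\ell$.

**LEMMA 5.3.** *Let $\tau\ne s^0$ be admissible patterns of the same weight, which is less than $b-R$. Every linear characterization contains an inequality $\ell\ge0$ such that $\ell(s^0)>0$, while $\ell(s)=0$ for all admissible $s$ with $s\le\tau$ or $s\ge\tau$.*

**PROOF.** Let $\hat x$ be $x(\tau)$ together with one copy of $b-\operatorname{wt}(\tau)$. The slack of (7) at $\hat x$ is

$$\min\{\operatorname{wt}(s),\operatorname{wt}(\tau)\}-\sum_\lambda\lambda\min\{s_\lambda,\tau_\lambda\}.$$

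It vanishes when $s$ is comparable with $\tau$, and it is positive for $s=s^0$.

By (b) and Farkas' lemma, $1-\pi\hat x$ is a nonnegative combination of the inequalities of the system and the constant 1, plus a combination of its equations. Evaluating at $s=\tau$ shows that the constant has multiplier 0. Every inequality with a positive multiplier vanishes wherever the slack does. At least one of them is positive at $s^0$. ∎

Let $p(b)$ be the number of partitions of $b$. We use the formula of Hardy and Ramanujan [12]:

$$p(b)\sim e^{c_0\sqrt b}/(4\sqrt3\,b),\qquad c_0=2\sqrt{\zeta(2)}=2.565\ldots$$

**THEOREM 5.4.** *For large $b$, every linear characterization without intermediate stages has size at least $p(b)/b^8$. There is one of size $p(b)+N$.*

**PROOF.** For the upper bound, take (1) together with $\pi x(n)\le1$ for all patterns of weight exactly $b$. Lighter patterns can be filled up with unit weights.

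For the lower bound put $R=\lceil\sqrt b\ln b\rceil$. Let $\mathcal T$ be the set of patterns $\tau$ satisfying

$$\operatorname{wt}(\tau)=b-4R,\qquad2R\le\tau_1\le3R,\qquad\tau_2,\tau_3\ge1,\qquad\lambda\tau_\lambda\le R\ \ (\lambda\ge2).$$

These patterns are admissible.

We first estimate $|\mathcal T|$. Put $b'=b-6R-5$, and take a partition $n$ of $b'$ with $\lambda n_\lambda\le R-3$ for all $\lambda$. Adding $2R$ ones, a two and a three gives a member of $\mathcal T$. For each $\lambda$, at most $p(b'-R+2)$ partitions have $\lambda n_\lambda\ge R-2$, as one sees by deleting $\lceil(R-2)/\lambda\rceil$ parts equal to $\lambda$. The asymptotic formula gives

$$b'\,p(b'-R+2)/p(b')=b^{1-c_0/2+o(1)}\to0.$$

Hence $|\mathcal T|\ge p(b')/2=p(b)\,b^{-3c_0+o(1)}\ge p(b)/b^8$.

Now fix $\tau\in\mathcal T$, and apply Lemma 5.3 with any other $s^0\in\mathcal T$. We show that the resulting $\ell$ is positive at every member of $\mathcal T$ except $\tau$. Distinct members of $\mathcal T$ then need distinct inequalities, which proves the theorem.

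For $2\le\lambda\le R$, alter $\tau$ in coordinates 1 and $\lambda$ only, setting $(s_1,s_\lambda)$ to either $(i,j)$ or $(i+\lambda,j-1)$. The two patterns have the same weight. If both are admissible and comparable with $\tau$, then (8) gives

$$u_\lambda^j=u_1^{i+1}+\dots+u_1^{i+\lambda}.\tag{9}$$

Below $\tau$, equation (9) holds for $1\le j\le\tau_\lambda$ and $R\le i\le\tau_1-\lambda$. Subtracting the case $\lambda=2$ from the case $\lambda=3$ shows that $u_1^i$ has a constant value $\kappa^-$ for $R<i\le\tau_1$. Taking $i=R$ then gives $u_\lambda^j=\lambda\kappa^-$ for all $\lambda\ge2$ and $j\le\tau_\lambda$.

Above $\tau$, equation (9) holds for $0<(j-\tau_\lambda)\lambda\le R$ and $\tau_1\le i\le\tau_1+2R$, since the weight increases by at most $3R$. In the same way, $u_1^i$ has a constant value $\kappa^+$ for $\tau_1<i\le\tau_1+2R$, and $u_\lambda^j=\lambda\kappa^+$ for these $\lambda$ and $j$.

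These ranges include every copy in which a pattern $s\in\mathcal T$ differs from $\tau$. As $s$ and $\tau$ have the same weight,

$$\ell(s)=\ell(s)-\ell(\tau)=(\kappa^+-\kappa^-)\sum_\lambda\lambda(s_\lambda-\tau_\lambda)^+.$$

This is positive at $s^0$, so $\kappa^+>\kappa^-$. It is therefore positive at every $s\in\mathcal T\setminus\{\tau\}$. ∎

If one stage is kept for each of the $b$ weights, the dynamic programming recursion and (1) give a characterization of size $O(b^2\log b)$. Polynomial size cannot be achieved with substantially fewer of these stages.

**THEOREM 5.5.** *Fix $0<\varepsilon<1$, and number the variables by increasing weight. For large $b$, every linear characterization with at most $b^{1-\varepsilon}$ intermediate stages has size at least $\exp(b^{\varepsilon/6})$.*

**PROOF.** Put $K=\lceil b^{\varepsilon/6}\rceil$, $R=\lfloor b/(K+4)\rfloor$ and $g=K^4$. The chosen stages cut the sequence $x_2^1,\dots,x_R^1$ into at most $b^{1-\varepsilon}+1$ runs. For large $b$, one run contains an interval $I$ of $3g$ consecutive weights.

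Identify a set $A\subseteq I$ of at most $K+2$ elements with the admissible pattern that has $R$ ones and one copy of each member of $A$. For its weight inequality, a chosen stage before the run does not depend on $A$. A chosen stage after the run equals $\min\{\lambda,W\}$, as in Lemma 5.2. So we again have

$$\ell(A)=\sum_{a\in A}u(a)+v\Big(\sum_{a\in A}a\Big),\qquad u(a)=u_a^1.$$

Let $A$ be a set of $K$ elements in the middle third of $I$ whose sums $a+a'$, with $a\le a'$, are distinct. When such a set is built one element at a time, at most $2K^3$ values are excluded at each step. There are therefore at least $(K^4-2K^3)^K/K!\ge K^{2K}$ such sets.

Apply Lemma 5.3 with $\tau=A$. For $s^0$, replace two elements $a_1<a_2$ of $A$ by $a_1-g$ and $a_2+g$. Let $\ell$ be the resulting inequality.

Since $\ell$ vanishes on the supersets of $A$, any two pairs in $I\setminus A$ with the same sum have the same $u$-value. Comparing $\{c,e+1\}$ with $\{c+1,e\}$, where $c,c+1$ and $e,e+1$ lie in opposite outer thirds, shows that $u$ has one constant slope on both outer thirds.

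Consecutive elements $c<c+h$ of $I\setminus A$ have $h\le K+1$. Compare $\{c,e+h\}$ with $\{c+h,e\}$, taking $e$ and $e+h$ in an outer third that contains neither $c$ nor $c+h$. This shows that $u$ has the same slope between $c$ and $c+h$. Thus $u$ is affine on $I\setminus A$.

Subtract this affine function from $u$, and call the remainder $\tilde u$. It vanishes outside $A$. It is determined by $\ell$ alone, because the affine function can be read from the first third of $I$. For two sets with the same cardinality and the same sum, the values of $\ell$ differ as the sums of $\tilde u$ do.

From $\ell(s^0)>0$ we get $\tilde u(a_1)+\tilde u(a_2)<0$. So some $a\in A$ has $\tilde u(a)<0$. Let $a',a''$ be any two other elements of $A$. The number $c=a'+a''-a$ lies in $I\setminus A$, by the choice of $A$. Since $\ell(\{a',a''\})=0\le\ell(\{a,c\})$, we have

$$\tilde u(a')+\tilde u(a'')\le\tilde u(a)<0.$$

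The set on which $\tilde u$ is negative is therefore $A$ with at most one element removed. So one inequality arises from at most $g$ sets $A$. The size is at least $K^{2K}/g\ge e^K$. ∎

## 6. Conclusions

The logarithm of the number of facet classes of the 0-1 Master Polytope is proportional to the number of dynamic programming states. All the facets can be calculated in time polynomial in their number. For one row, however, no short linear system in the coefficients and the functions $\alpha_N,\beta_N,G_N$ admits every facet while excluding every invalid inequality. This separates the 0-1 problem from the unbounded problems of Gomory and Aráoz.

Several questions remain. Our constants are large, so Theorem 4.3 is a complexity result rather than a practical method, and the exact growth rate of $|\mathcal F(b)|$ is not determined here. The polynomial delay in Theorem 4.5 relies on listing symmetric copies; we do not know whether the classes themselves can be listed with polynomial delay. The bounds of §5 concern Wolsey's functions and the stages taken in order of weight, and do not exclude characterizations using other auxiliary functions. Finally, it would be useful to have an analogue of Theorem 2.6 for the 0-1 Master Group Problem of [15].
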